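# The Finite Part of the Kernel Generalised Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

With full rank Gram matrices, the empirical kernel generalised variance (KGV) diverges as its regulariser is removed. We subtract the divergent term and study what remains. This finite part depends on the pairing of the observations through a single determinant. For continuous variables, and bounded kernels whose function spaces are dense in $L^2$, the mean of that determinant, relative to its mean under independence, decreases with the sample size to $e^{-2\mathcal N}$, where $\mathcal N$ is the population KGV.

Our main result concerns the Laplace kernel applied to ranks. Take any fixed number of variables with a joint density, summable pairwise canonical correlations, and finite $\mathcal N$. After an explicit deterministic centring, and with no rescaling, the finite part converges in distribution to $\mathcal N$ plus an explicit Poisson series. This error does not vanish, but its mean and variance are bounded in terms of the average pairwise mean square contingency alone. For two independent variables its standard deviation is about $0.19$. The two variable case is also a limit law for the number of spanning trees in the graph formed by overlaying the two rank orders.

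# Chapter 1. Introduction

The KGV of Bach and Jordan [2] measures dependence by applying the Gaussian formula for mutual information to kernel features. Its empirical version is always regularised. The reason is set out by Gretton, Herbrich and Smola [13, Lemma 3.4.5 and Section 4.2.4]. When the Gram matrices have full rank, every non-trivial empirical canonical correlation equals one, so the unregularised KGV is infinite whatever the data.

The rate of this divergence does not depend on the data, and so it can be subtracted. We ask whether the remainder estimates the population KGV.

We show that it does, up to an error of order one whose law can be found exactly. Consider two variables, and the Laplace kernel used in [13], applied to ranks. Join each of the $m$ observations to its neighbours in the order of the first variable, and again in the order of the second. Up to a known constant and a vanishing error, the remainder is $-\frac12\log t_m$, where $t_m$ counts the spanning trees of this graph. If there is a joint density, and the population canonical correlations $\rho_k$ are summable and less than one, we prove that

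$$\frac{8m}{3}\Big(\frac{8}{27}\Big)^m t_m\ \Longrightarrow\ e^{-2\Xi}\prod_{k\ge1}(1-\rho_k^2).$$

Here $\Rightarrow$ denotes convergence in distribution, and $\Xi$ is an explicit series in independent Poisson variables. The product is the population generalised variance, recovered without smoothing or binning.

Chapter 2 defines the finite part and reviews earlier work. Chapter 3 treats the expected determinant for general kernels. Chapter 4 gives the main result, a limit law for any fixed number of variables. The three lemmas behind it are proved in Appendix A.

# Chapter 2. The KGV without regularisation

We first define the population and empirical quantities (Section 2.1), and then describe the closest existing results (Section 2.2).

## 2.1 Problem statement

Let $\mathsf x_1,\dots,\mathsf x_n$, with $n\ge2$, be real random variables with continuous marginals $P_i$. For $i\ne k$, let $T_{ik}:L^2(P_k)\to L^2(P_i)$ be conditional expectation given $\mathsf x_i$. Let $T$ be the block operator with these entries and with zero diagonal blocks. Then $-I\preceq T\preceq(n-1)I$. On the constants, $T$ has the simple eigenvalue $n-1$, and the eigenvalue $-1$ with multiplicity $n-1$. We write $M$ for the restriction of $T$ to functions of zero mean.

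**Definition 2.1.1 (Population KGV).** We set
$$\mathcal N:=\sup_E\ -\tfrac12\log\det(I+M)_E .$$
The supremum is over $E=E_1\oplus\dots\oplus E_n$, where $E_i$ is a finite dimensional space of zero mean functions in $L^2(P_i)$, and the subscript denotes compression to $E$.

In orthonormal bases, $(I+M)_E$ is a correlation matrix, so its determinant can only decrease as $E$ grows. If $M$ is trace class, then $e^{-2\mathcal N}=\det(I+M)$. For $n=2$ this equals $\prod_k(1-\rho_k^2)$.

Now take $m$ i.i.d. observations, with positive definite Gram matrices $K_i$. We regard the centred Gram matrices $\widetilde K_i$ as operators on $\mathbf 1^\perp\subset\mathbb R^m$. The function of least norm with centred sample values $u$ has squared RKHS norm $u^\top\widetilde K_i^{-1}u$. We add $\kappa$ times this quantity to each empirical variance, as in [13, (3.4.7)]. Up to a factor $1/m$, the resulting covariance matrix $C$ has diagonal blocks $I+m\kappa\widetilde K_i^{-1}$ and off-diagonal blocks $I$. The regularised empirical KGV is
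$$\mathcal N_\kappa:=-\tfrac12\log\frac{|C|}{\prod_i|C_{ii}|}.$$

**Lemma 2.1.2 (Finite part of the KGV).** *As $\kappa\downarrow0$,*
$$\mathcal N_\kappa-\frac{(n-1)(m-1)}2\log\frac1{m\kappa}\ \longrightarrow\ \mathcal N_{\rm fp}:=\frac12\sum_i\log|\widetilde K_i|-\frac12\log\Big|\sum_i\widetilde K_i\Big|.$$
*Moreover, with $\mathcal V_0:=\{(u_1,\dots,u_n):u_i\in\mathbf 1^\perp,\ \sum_iu_i=0\}$,*
$$e^{-2\mathcal N_{\rm fp}}=n^{m-1}\det\Big(\bigoplus_i\widetilde K_i^{-1}\Big)_{\mathcal V_0}.\tag{2.1.1}$$

*Proof.* We have $C=m\kappa\bigoplus_i\widetilde K_i^{-1}+JJ^\top$, where $J^\top=[I\ \cdots\ I]$. The determinant lemma gives
$$\mathcal N_\kappa=\frac12\sum_i\log\Big|I+\frac{\widetilde K_i}{m\kappa}\Big|-\frac12\log\Big|I+\frac{\sum_i\widetilde K_i}{m\kappa}\Big|,$$
and the limit follows. Equation (2.1.1) is Jacobi's identity $\det B_{\mathcal U}=\det B\,\det(B^{-1})_{\mathcal U^\perp}$, since $J/\sqrt n$ is an isometry onto the complement of $\mathcal V_0$. □

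## 2.2 Review of related results

The need for smoothing in infinite dimensional canonical correlation analysis goes back to [16]. Consistency of kernel canonical correlation, and of the associated Hilbert–Schmidt dependence measure, is proved in [9, 10] when $\kappa\to0$ and $m\kappa^3\to\infty$. We know of no limit theorem for the KGV with the regulariser removed. In regression, interpolation with the Laplace kernel is inconsistent in fixed dimension [20].

The overlay of two orders was proposed as a test of randomness in [22]; see also [15], and [7] for Mallows permutations. The exponential growth rate of the number of spanning trees, here $27/8$, follows from the work of McKay [19] and Lyons [17]. That rate does not detect the dependence we study.

Finer results are known for uniform models. Limit laws for the number of spanning trees in a uniformly random regular graph are given in [12, 11], and Poisson limits for eigenvalue statistics of uniform random permutations in [5]. Strong convergence for permutations with finitely many vertex types is proved in [25]. Our permutations are instead the ranks of a dependent sample, whose copula density may be unbounded.

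Several of our tools are borrowed.

- Expected Gram determinants are computed in [24, 23].
- Bounding a resolvent trace polynomially in $1/\operatorname{Im}z$, and then locating the support of its first correction, is the method of [14, 21]. A first correction plays the same role for uniform permutations in [4].
- We use the hyperbolic contraction of [8], applied to equations related to freeness over the diagonal [1].
- Our trace formula is a weighted form of the Ihara–Bass formula [3].

# Chapter 3. The expected determinant for general kernels

The terms $|\widetilde K_i|$ in $\mathcal N_{\rm fp}$ are unchanged when the observations of one variable are permuted. The pairing therefore enters only through $D_m:=|\sum_i\widetilde K_i|$. In this chapter we compute the mean of $D_m$. We write $\mathbf E_\otimes$ for expectation under the product of the marginals.

**Theorem 3.1 (Expected determinant).** *Suppose that each kernel is bounded and measurable, with a separable RKHS that is dense in $L^2(P_i)$. Set*
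$$\mathcal N^{(m)}:=-\tfrac12\log\frac{\mathbf E D_m}{\mathbf E_\otimes D_m}.$$
*Then $\mathcal N^{(m)}$ is non-decreasing in $m$ and converges to $\mathcal N\in[0,\infty]$. For each $m\ge3$, it is zero if and only if the variables are pairwise independent.*

*Proof.* In each RKHS, choose an orthonormal eigenbasis of the marginal covariance operator. Discard the functions of zero variance, and list the rest, for all $i$, as $f_1,f_2,\dots$. Their variances $c_a>0$ are summable. By density, the standardised $f_a$ form orthonormal bases of the zero mean functions. Let $\Sigma$ be their correlation matrix, which represents $I+M$.

Put $d=m-1$. The determinant $D_m$ is $1/m$ times the Gram determinant of the differences between one stacked feature vector and the other $d$. By the Cauchy–Binet formula,
$$D_m=\frac1m\sum_{|S|=d}\det\big[\mathbf 1,(f_a)_{a\in S}\big]^2,$$
where the columns are evaluated on the sample. A square matrix with $m$ i.i.d. rows $y^\top$ has expected squared determinant $m!\det\mathbf E(yy^\top)$. Hence
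$$\mathbf ED_m=d!\sum_{|S|=d}\Big(\prod_{a\in S}c_a\Big)\det\Sigma_S .$$
It follows that $e^{-2\mathcal N^{(m)}}=\mathbf E\det\Sigma_{S_d}$, where the random $d$-set $S_d$ has probability proportional to $\prod_{a\in S}c_a$.

This is the law of independent Bernoulli variables with odds $c_a$, conditioned to sum to $d$. Efron's theorem [6] states that the conditional mean of a non-increasing function of finitely many such variables is non-increasing in $d$. We apply it to $S\mapsto\det\Sigma_S$ and let the number of variables grow. This proves monotonicity.

Let $e_d$ be the elementary symmetric functions of $(c_b)_{b\ne a}$. Since $de_d\le e_1e_{d-1}$,
$$\frac{\mathbf P(a\notin S_d)}{\mathbf P(a\in S_d)}=\frac{e_d}{c_ae_{d-1}}\le\frac{e_1}{d\,c_a}\longrightarrow0 .$$
Thus $S_d$ contains any given finite set with probability tending to one, and $\mathbf E\det\Sigma_{S_d}\to\inf_S\det\Sigma_S$. This infimum is $e^{-2\mathcal N}$, because any $E$ in Definition 2.1.1 can be approximated within the span of finitely many basis functions.

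Finally, for $d\ge2$, all the minors $\det\Sigma_S$ equal one exactly when $M=0$. That is pairwise independence. □

# Chapter 4. The limit law for the Laplace kernel

Theorem 3.1 concerns a ratio of means, and does not show that a single sample is informative. In this chapter we find the limiting distribution of $\mathcal N_{\rm fp}$ for the Laplace kernel on ranks. Section 4.1 states the result and Section 4.2 bounds the error. Sections 4.3 and 4.4 give the proof.

## 4.1 Statement of the result

Fix $n$ and $\sigma>0$. Replace each observation of each variable by its rank divided by $m$, and use the kernel $k(s,t)=(2\sigma)^{-1}e^{-|s-t|/\sigma}$. Put $\alpha_m:=\sigma/\sinh(1/(m\sigma))$, and define the centring constant
$$a_m:=-\frac{(n-1)(m-1)}2\log\alpha_m-\frac m2\log\frac{(n+1)^{n+1}}{4n^{n-1}}-\frac12\log\Big[\frac1n\Big(\frac{n+1}4\Big)^{n-1}\Big].$$

**Definition 4.1.1 (The error variable).** For $\ell\ge s\ge2$, let
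$$\lambda_{\ell,s}:=\frac{2^s}{2s}\binom{\ell-1}{s-1}\operatorname{tr}T^s,\qquad w_{\ell,s}:=\Big(\frac{n-1}{n+1}\Big)^{\ell}\Big(\frac{-1}{n-1}\Big)^{s}.$$
Given independent Poisson variables $N_{\ell,s}$ with means $\lambda_{\ell,s}$, set
$$\Xi:=-\sum_{\ell\ge s\ge2}\big[N_{\ell,s}\log(1-w_{\ell,s})+\lambda_{\ell,s}w_{\ell,s}\big].$$

**Theorem 4.1.2 (Limit law of the finite part).** *Suppose that $(\mathsf x_1,\dots,\mathsf x_n)$ has a density, that every $T_{ik}$ is trace class, and that $\mathcal N<\infty$. Then, as $m\to\infty$,*
$$\mathcal N_{\rm fp}-a_m\ \Longrightarrow\ \mathcal N+\Xi .$$

The hypotheses hold for every nondegenerate Gaussian copula, by Mehler's formula. They also hold for every copula density that is Lipschitz and bounded away from zero. The limit does not depend on $\sigma$, and involves only the pairwise laws.

**Corollary 4.1.3 (Spanning trees).** *Let $n=2$, under the same hypotheses. Let $t_m$ be the number of spanning trees in the multigraph formed by the two paths that visit the observations in increasing order of $\mathsf x_1$ and of $\mathsf x_2$. Then*
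$$\frac{8m}3\Big(\frac8{27}\Big)^mt_m\ \Longrightarrow\ e^{-2\Xi}\prod_{k\ge1}(1-\rho_k^2).$$

## 4.2 The size of the error

The mean square contingency of a pair is $\|T_{ik}\|_{\rm HS}^2-1$. Let $\bar\chi^2$ be its average over all pairs.

**Theorem 4.2.1 (Moments of the error).** *If $T$ is trace class, the series for $\Xi$ converges in $L^2$. For every $n\ge2$,*
$$0<\mathbf E\,\Xi\le\frac{1+\bar\chi^2}{18},\qquad 0<\operatorname{var}\Xi\le\frac{1+\bar\chi^2}{9}.$$
*The mean $\mathcal N+\mathbf E\,\Xi$ exceeds its value under pairwise independence by at least $\mathcal N$.*

*Proof.* Summing over $\ell$, and using $\operatorname{tr}T=0$, we obtain
$$\sum_{\ell,s}\lambda_{\ell,s}x^\ell y^s=-\tfrac12\log\det\Big(I-\frac{2xy}{1-x}T\Big)\tag{4.2.1}$$
whenever $0\le x<1$ and $2x|y|/(1-x)<1/(n-1)$. For $j\ge2$, therefore,
$$S_j:=\sum_{\ell,s}\lambda_{\ell,s}w_{\ell,s}^j=-\tfrac12\log\det(I-\tau_jT),\qquad\tau_j=\frac{2(-1)^j}{(n+1)^j-(n-1)^j}.$$

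We have $\tau_2=1/(2n)$, and $-\log(1-x)-x\le0.773x^2$ for $x\le\frac12$. Since $\|T\|_{\rm HS}^2=n(n-1)(1+\bar\chi^2)$, it follows that $0<S_2\le0.097(1+\bar\chi^2)$. As $|w_{\ell,s}|\le1/9$,
$$\operatorname{var}\Xi=\sum\lambda\log^2(1-w)\le\big(9\log\tfrac98\big)^2S_2,\qquad\mathbf E\,\Xi=\sum\lambda\big[-\log(1-w)-w\big]\le\tfrac9{16}S_2 .$$
This gives the convergence and both bounds.

For the last claim, write $\mathbf E\,\Xi=\sum_{j\ge2}S_j/j$. Each $S_j$ exceeds its value at $M=0$ by $-\frac12\log\det(I-\tau_jM)$, which is non-negative because $\operatorname{tr}M=0$. □

For two independent variables, these series give $\mathbf E\,\Xi\approx0.017$ and a standard deviation of about $0.189$.

The constants can be checked numerically in this case. The quadrature formula of [18] gives $\mathbf E(mt_m)=4,\ 14,\ 48,\ 163.5$ for $m=2,\dots,5$. The mean of the limit in Corollary 4.1.3 corresponds to the value $\frac{3}{2\sqrt{15}}(27/8)^m$, and the ratios to this value are $0.907,\ 0.940,\ 0.955,\ 0.964$. This check is not used in the proof.

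## 4.3 The rank graph

Ranks are invariant under the marginal distribution functions. We therefore take the marginals to be uniform on the circle $\mathbb R/\mathbb Z$, with joint density $p$.

Let $U_i$ send each observation to its cyclic successor in coordinate $i$. The *rank graph* has the observations as vertices, and edges $v\to U_iv$ of colour $i$. The edge from the largest to the smallest value of a coordinate is a *seam*. A *corner* of a walk or cycle is a vertex at which the colour changes.

A *site* is a pair $u=(v,i)$, and $u+j$ denotes $(U_i^jv,i)$. The sites with a given $i$ form a *layer*, and those with a given $v$ form a *fibre*. Let $A$ be the adjacency matrix joining each $u$ to $u\pm1$. Let $\mathcal V$ be the space of vectors that sum to zero on every fibre, and put $\mathcal A:=A_{\mathcal V}$. The $n-1$ dimensions of $\mathcal V$ that are constant on layers have eigenvalue $2$, and their complement is $\mathcal V_0$. We write $G(z)$ for $(z-\mathcal A)^{-1}$, extended by zero off $\mathcal V$.

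Let $z_*:=2\sqrt{n^2-1}/n<2$. For $z\notin[-z_*,z_*]$, define $\zeta(z)$ by
$$nz=\frac{n-1}\zeta+(n+1)\zeta,\qquad|\zeta|^2<\frac{n-1}{n+1},\tag{4.3.1}$$
and put
$$g:=\frac\zeta{1-\zeta^2}=\frac{n-1}{n(z-2\zeta)},\qquad\beta:=-\frac1{n-1}.$$
The function $ng$ maps the upper half-plane to the lower, and behaves as $(n-1)/z$ at infinity. It is therefore the Stieltjes transform $\int(z-x)^{-1}d\nu(x)$ of a measure $\nu$ of mass $n-1$ on $[-z_*,z_*]$.

The following lemmas hold under the hypotheses of Theorem 4.1.2.

**Lemma 4.3.1 (Resolvent bound).** *For $z$ in a bounded set, with $\eta=\operatorname{Im}z>0$, there is a constant $C$, independent of $m$, such that*
$$\mathbf E\,|\operatorname{tr}G(z)-nm\,g(z)|^2\le C\eta^{-C}.$$

**Lemma 4.3.2 (Short cycles).** *Fix $r$. With probability tending to one, no ball of radius $r$ in the rank graph contains two cycles, two seams, or a cycle and a seam. The numbers of unoriented cycles with $\ell\le r$ edges and $s$ corners converge jointly in distribution to the $N_{\ell,s}$.*

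**Lemma 4.3.3 (Trace formula).** *For large $|z|$,*
$$\operatorname{tr}G-nmg=-\frac{\zeta'}\zeta\sum_\pi\zeta^{\ell(\pi)}\beta^{s(\pi)}.$$
*The sum is over rooted, oriented, cyclically non-backtracking closed walks of length $\ell(\pi)\ge1$, and the corners $s(\pi)$ are counted cyclically. On the universal covering tree, the entries of the corresponding resolvent are analytic off $[-z_*,z_*]$, and $G(u,u+j)=g\zeta^{|j|}$.*

The proofs are in Appendices A.1, A.2 and A.3 respectively.

## 4.4 Proof of the limit law

**Step 1: smooth statistics.** Put $X_m(h):=\operatorname{tr}h(\mathcal A)-m\nu(h)$. The Helffer–Sjöstrand formula writes $h(x)$, on $[-2,2]$, as an integral of $(z-x)^{-1}$ over a bounded region, against a density bounded by $C_K\|h\|_{C^K}|\operatorname{Im}z|^{K-1}$. For $K$ large enough, Lemma 4.3.1 therefore gives
$$\|X_m(h)\|_{L^2}\le C\|h\|_{C^K[-3,3]}.\tag{4.4.1}$$

Let $\phi_{\ell,s}$ be the functional with Stieltjes transform $2\partial_z\log(1-\zeta^\ell\beta^s)$. The logarithm is bounded and analytic off $[-z_*,z_*]$, so $\phi_{\ell,s}$ is a distribution supported on that interval.

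By Lemma 4.3.2, with probability tending to one, every walk $\pi$ of bounded length winds some number $j$ of times around a single cycle. A cycle with $\ell$ edges carries $2\ell$ such walks for each $j$. Comparing Laurent coefficients in Lemma 4.3.3, we find that for every polynomial $h$,
$$X_m(h)\Rightarrow X(h):=\sum N_{\ell,s}\,\phi_{\ell,s}(h),$$
where the sum is finite.

The bound (4.4.1) passes to $X$, and polynomials are dense in $C^K$. Thus $X$ extends to smooth $h$, with $X_m(h)\Rightarrow X(h)$ and $\mathbf EX_m(h)\to\phi(h):=\mathbf EX(h)$. The distribution $\phi$ is supported in $[-2,2]$, and we have the orthogonal expansion
$$X(h)=\phi(h)+\sum(N_{\ell,s}-\lambda_{\ell,s})\phi_{\ell,s}(h).\tag{4.4.2}$$

**Step 2: the spectrum near $2$.** By (4.2.1), the Stieltjes transform of $\phi$ at large $z$ is $\partial_z\log D(z)$, where
$$\log D(z):=\sum_{j\ge1}\frac1j\log\det\big(I-\tau_j(z)T\big),\qquad\tau_j(z):=\frac{2\beta^j\zeta^j}{1-\zeta^j}.$$
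At $z=2$ we have $\zeta=(n-1)/(n+1)$, so $\zeta^\ell\beta^s=w_{\ell,s}$. For $z\ge2$ and $j\ge2$, the $\tau_j$ are at most $1/(2n)$ in modulus and decay geometrically. These terms are therefore analytic near $[2,\infty)$.

The remaining factor is
$$\det(I-\tau_1T)=\big(1-(n-1)\tau_1\big)(1+\tau_1)^{n-1}\det(I-\tau_1M).$$
Here $-1<\tau_1<0$ for $z>2$, while $\tau_1(2)=-1$ and $\tau_1'(2)=n(n+1)/4$. Since $\det(I+M)=e^{-2\mathcal N}>0$, the transform continues to a punctured disc about $2$, with a simple pole of residue $n-1$. By Stieltjes inversion, $\phi=(n-1)\delta_2$ on $(2-3\varepsilon,\infty)$, for some $\varepsilon>0$ with $2-3\varepsilon>z_*$.

Take a smooth $h\ge0$ that equals one on $[2-\varepsilon,2]$ and vanishes below $2-2\varepsilon$. Then $\mathbf E\operatorname{tr}h(\mathcal A)\to n-1$. The vectors constant on layers already contribute $n-1$. Hence $\mathcal A\preceq2-\varepsilon$ on $\mathcal V_0$, with probability tending to one.

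**Step 3: the determinant.** Now take $h(x)=\log(2-x)$ for $x\le2-\varepsilon$, with $h=0$ near $2$. On the event just described, $\operatorname{tr}h(\mathcal A)=\log\det(2-\mathcal A)_{\mathcal V_0}$.

We integrate the Stieltjes transforms from infinity. For $\nu$, equation (4.3.1) gives
$$\int\log(z-x)\,d\nu(x)=(n-1)\log\frac{n-1}{n\zeta}-\log(1-\zeta^2),\qquad\text{so}\qquad\nu(h)=\log\frac{(n+1)^{n+1}}{4n^n}.$$
In the same way, $\phi_{\ell,s}(h)=2\log(1-w_{\ell,s})$. Applying this argument to $\phi-(n-1)\delta_2$ gives
$$\phi(h)=\lim_{z\downarrow2}\log\frac{D(z)}{(z-2)^{n-1}}=\log\Big[n\Big(\frac{n(n+1)}4\Big)^{n-1}\Big]-2\mathcal N+2\sum\lambda\big[\log(1-w)+w\big].$$
Substituting in (4.4.2), we conclude that
$$\log\det(2-\mathcal A)_{\mathcal V_0}-m\nu(h)\ \Longrightarrow\ \log\Big[n\Big(\frac{n(n+1)}4\Big)^{n-1}\Big]-2\mathcal N-2\Xi .\tag{4.4.3}$$

**Step 4: removing the seams.** Let $L_i$ be the Laplacian of the path through the observations in order of coordinate $i$, and put $\mathcal L:=(\bigoplus_iL_i)_{\mathcal V_0}$. Then
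$$\mathcal L=2-\mathcal A-\sum_ib_ib_i^\top,$$
where $b_i\in\mathcal V_0$ is the projection of the difference of the unit vectors at the two end sites of seam $i$.

Approximate $(2-x)^{-1}$ uniformly by polynomials on $[-2,2-\varepsilon]$. By Lemma 4.3.2, the seams have disjoint tree neighbourhoods of any fixed radius, with probability tending to one. The tree values in Lemma 4.3.3 thus give, in probability,
$$b_i^\top(2-\mathcal A)^{-1}b_k\ \longrightarrow\ 2g(2)\big(1-\zeta(2)\big)\delta_{ik}=\frac{n-1}n\delta_{ik}.$$
Removing the seams therefore multiplies the determinant by $n^{-n}+o_P(1)$, and leaves $\mathcal L\succeq\varepsilon/(2n)$ with probability tending to one. Together with (4.4.3), this gives
$$n^{m-1}\det\mathcal L\cdot\Big(\frac{4n^{n-1}}{(n+1)^{n+1}}\Big)^m\ \Longrightarrow\ \frac1n\Big(\frac{n+1}4\Big)^{n-1}e^{-2\mathcal N-2\Xi}.\tag{4.4.4}$$
For $n=2$, the matrix-tree theorem gives $2^{m-1}\det\mathcal L=mt_m$. This proves Corollary 4.1.3.

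**Step 5: the Laplace kernel.** Put $\theta=e^{-1/(m\sigma)}$. In rank order, $K_i$ has entries $\theta^{|a-b|}/(2\sigma)$, and direct multiplication shows that
$$K_i^{-1}=\alpha_m\Big[L_i+\frac{(1-\theta)^2}\theta I+(1-\theta)(e_1e_1^\top+e_me_m^\top)\Big].$$
For $u\perp\mathbf 1$, we have $u^\top\widetilde K_i^{-1}u=\min_c(u+c\mathbf 1)^\top K_i^{-1}(u+c\mathbf 1)$. Since $L_i\mathbf 1=0$, it follows that $\widetilde K_i^{-1}=\alpha_m(L_i+\Delta_i)$, with $\Delta_i\succeq0$ and $\operatorname{tr}\Delta_i=O(1/m)$.

By the lower bound on $\mathcal L$, the $\Delta_i$ change $\log\det\mathcal L$ by $O_P(1/m)$. Theorem 4.1.2 now follows from (2.1.1) and (4.4.4). □

# Chapter 5. Conclusions

The divergence of the unregularised KGV conceals an estimate of its population value. For general kernels, that value appears in the mean of a determinant. For the Laplace kernel on ranks, under the hypotheses of Theorem 4.1.2, it appears in a single sample. The estimate is not consistent, and its limiting error is accounted for by the short cycles of the rank graph.

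Three questions remain open. The limit law makes sense whenever $T$ is Hilbert–Schmidt and $\mathcal N<\infty$, but our resolvent bound needs $T$ to be trace class. We have no limit law for the Gaussian kernel, whose inverse Gram matrix is not sparse. Finally, the bounds of Theorem 4.2.1 are uniform in $n$, whereas the convergence is proved only for fixed $n$.

# Appendix A. Proofs

## A.1 The resolvent bound

### A.1.1 Conventions

We write $a\lesssim b$ for $|a|\le C\eta^{-C}b$, uniformly in $m$ and in any shifts $j,k$. A random family $(a_u)$ indexed by sites is called

- *bounded* if $a_u\lesssim1$;
- *small* if it is bounded and $\mathbf E\sum_u|a_u|^2\lesssim1$;
- *negligible* if it is small and $\mathbf E\sum_ua_u\lesssim1$.

The product of a bounded and a small family is small. The product of two small families is negligible. A negligible family stays negligible when multiplied by a bounded constant plus a small family.

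Let $\mathbf 1_v$ be the indicator of fibre $v$. Let $G^v$ be the resolvent of $A$ compressed to $\mathcal V+\mathbb R\mathbf 1_v$, so that the constraint at $v$ is released. Let $\Gamma$ be its $n\times n$ block on that fibre. For $u$ in the fibre, put
$$\gamma_u:=\Gamma(u,u),\qquad\omega_u:=\Big(\sum_{u'\ne u}\gamma_{u'}\Big)^{-1},$$
where the sum runs over the fibre. We compare these with the constants
$$\gamma:=\frac1{z-2\zeta},\qquad\omega:=\frac1{(n-1)\gamma}.$$
By (4.3.1), $z+\omega=\zeta+1/\zeta$, $\ 1/g=1/\gamma+\omega$ and $ng=(n-1)\gamma$.

If $\operatorname{Im}H\succeq\eta$, then $\|H^{-1}\|\le1/\eta$ and $\operatorname{Im}H^{-1}\preceq-\eta/\|H\|^2$. Consequently, the diagonal resolvent entries used below, and $\mathbf 1^\top\Gamma\mathbf 1$, are bounded, as are the reciprocals of their imaginary parts. The same holds for $\gamma$, $\omega$ and $\omega_u$, and the last two lie in the upper half-plane.

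### A.1.2 Inserting one observation

Remove observation $v$. The remaining observations divide each circle into $m-1$ gaps. Let $e_i$ be the gap containing coordinate $i$ of $v$.

**Lemma A.1.1 (Insertion).** *Let $i\ne i'$. Let $Q$ be a matrix indexed by the gaps of these two layers, determined by the remaining observations, with $\|Q\|\le1$. Then $|\mathbf E\,Q(e_i,e_{i'})|\le2\|T_{ii'}\|_1/m$.*

*Proof.* Write the density of the pair as $\sum_a\rho_af_a\otimes f'_a$, using the singular value decomposition of $T_{ii'}$. The conditional mean of $Q(e_i,e_{i'})$ is
$$\sum_a\rho_a\sum_{e,e'}Q(e,e')\int_ef_a\int_{e'}f'_a .$$
Let $l(x)$ be the length of the gap containing $x$. Then $\sum_e(\int_ef_a)^2\le\int f_a^2\,l$, and $\mathbf E\,l(x)=2/m$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma A.1.2 (Decoupling of layers).** *For $i\ne i'$, the entry $G^v\big((v,i)+j,(v,i')+k\big)$ is negligible.*

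*Proof.* Write $A=A'+B$. Here $A'$ is the adjacency matrix of the sample without $v$, with the sites of $v$ isolated, and $B=\bigoplus_iB_i$, where $B_i$ inserts $(v,i)$ into $e_i$. Let $G'$ be the resolvent of $A'$ on $\mathcal V+\mathbb R\mathbf 1_v$. It does not depend on observation $v$.

Restrict all matrices to the fibre of $v$, its neighbouring sites, and the two sites in the statement. Split the restriction of $G'$ as $Q=Q_0+Q_1$, where $Q_0$ contains the blocks within layers.

The restriction of $G^v$ is $F(Q):=(I-QB)^{-1}Q$. The matrix $F(Q_0)$ is block diagonal, and its $i$th block is a restriction of the resolvent of $A'+B_i$. Both therefore have norm at most $1/\eta$. Hence $(I-QB)^{-1}=I+F(Q)B$ is bounded, as is its counterpart for $Q_0$. Moreover,
$$\begin{aligned}F(Q)-F(Q_0)&=(I-QB)^{-1}Q_1(I-BQ_0)^{-1}\\&=(I-Q_0B)^{-1}Q_1(I-BQ_0)^{-1}+O(\eta^{-3}\|Q_1\|^2).\end{aligned}\tag{A.1.1}$$

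Each non-zero entry of $Q_1$ has the form $G'(a(e_i),b(e_{i'}))$, where $a$ and $b$ are bijections from gaps to the remaining sites of their layers. The matrix with entries $|G'(a,b)|^2$ has row and column sums at most $\eta^{-2}$, and so has norm at most $\eta^{-2}$. Lemma A.1.1 gives $\mathbf E\|Q_1\|^2\lesssim1/m$.

An entry of the main term of (A.1.1), between layers $i$ and $i'$, is a sum of boundedly many products
$$c(e_i)\,G'\big(a(e_i),b(e_{i'})\big)\,c'(e_{i'}),$$
where $c$ and $c'$ are bounded and determined by the remaining observations. By Lemma A.1.1, each product has mean $\lesssim1/m$. Summing over $v$ finishes the proof. □

### A.1.3 Concentration of the local entries

For a site $a$, put $\mu_v(a):=(\mathbf 1_v^\top G^v)(a)/\mathbf 1^\top\Gamma\mathbf 1$. Restoring the constraint at $v$ gives
$$G(a,b)=G^v(a,b)-(\mathbf 1^\top\Gamma\mathbf 1)\,\mu_v(a)\mu_v(b).\tag{A.1.2}$$
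For $u$ in fibre $v$, row $u$ of $(z-A)G^v$ is the unit vector at $u$. Hence $((z-A)G)(u,a)=\delta_{ua}-\mu_v(a)$.

Define $\mathcal E(u,a):=\omega_uG(u,a)-\mu_v(a)$ and $\Omega:=\operatorname{diag}(\omega_u)$. Then
$$(z+\Omega-A)G=I+\mathcal E,\tag{A.1.3}$$
and (A.1.2) rearranges to
$$\mathcal E(u,a)=\omega_u\Big[\mu_v(a)\sum_{u'\ne u}\ \sum_{u''\ne u'}\Gamma(u',u'')-\sum_{u'\ne u}G^v(u',a)\Big].\tag{A.1.4}$$
By Lemma A.1.2, $\mathcal E(u,u+j)$ is small.

Let $R:=(z+\Omega-A)^{-1}$, which acts layer by layer. Conjugating by $e^{c\eta\,\mathrm{dist}(u,\cdot)}$ changes $A$ by at most $\eta/2$ in norm, for small $c$. Thus $|R(u,u+j)|\le2\eta^{-1}e^{-c\eta|j|}$ for $|j|\le m/2$. Since $G=R+R\mathcal E$, the difference $G(u,u)-R(u,u)$ is small.

Let $R^u$ be defined as $R$, but with $\omega_u$ replaced by zero, and put $\psi_u:=R^u(u,u)$. Then $1/R(u,u)=1/\psi_u+\omega_u$. On the other hand, (A.1.2) and Lemma A.1.2 show that $1/G(u,u)-1/\gamma_u-\omega_u$ is small. It follows that $\gamma_u-\psi_u$ is small.

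Let $R_0$, $R_0^u$ and $\psi$ be the corresponding objects with every $\omega_a$ replaced by $\omega$. For $|j|\le m/2$, the entry $r_j:=R_0(u,u+j)$ differs from $g\zeta^{|j|}$ by an amount $\lesssim e^{-cm}$. The same bound holds for $\psi-\gamma$.

For $a,b$ in the same half-plane, put
$$\delta(a,b):=\frac{|a-b|^2}{\operatorname{Im}a\,\operatorname{Im}b}.$$
This is convex in $a$. It is unchanged when both arguments are inverted, or multiplied by the same positive number. Hence
$$\sum_u\delta(\omega_u,\omega)\le\sum_u\delta(\gamma_u,\gamma).\tag{A.1.5}$$

The resolvent identity gives
$$\psi_u-\psi=-\sum_{a\ne u}R^u(u,a)(\omega_a-\omega)R_0^u(a,u),$$
$$|\operatorname{Im}\psi_u|=\eta\sum_a|R^u(u,a)|^2+\sum_{a\ne u}|R^u(u,a)|^2\operatorname{Im}\omega_a .$$
By the Cauchy–Schwarz inequality,
$$\delta(\psi_u,\psi)\le\sum_{a\ne u}q_{ua}\,\delta(\omega_a,\omega),\qquad q_{ua}:=\frac{|R_0^u(a,u)|^2\operatorname{Im}\omega}{|\operatorname{Im}\psi|}.$$
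The matrix $(q_{ua})$ is circulant on each layer. By the identity for $\operatorname{Im}\psi$, its row and column sums equal some $q\le1-\eta|\psi|$. In particular, $(1-\sqrt q)^{-1}\lesssim1$.

Put $Z:=(\mathbf E\sum_u\delta(\gamma_u,\gamma))^{1/2}$. The family $\sqrt{\delta(\gamma_u,\gamma)}-\sqrt{\delta(\psi_u,\psi)}$ is small, so (A.1.5) gives $Z\le\sqrt q\,Z+C\eta^{-C}$. Hence $Z\lesssim1$, and both $\gamma_u-\gamma$ and $\omega_u-\omega$ are small.

Finally, rewrite (A.1.3) as
$$G=R_0+R_0\big[\mathcal E-(\Omega-\omega)G\big].\tag{A.1.6}$$
This shows that $G(u,u+j)-r_j$ is small. By the definition of $\mathcal E$, so is $\mu_v(u+j)-\omega r_j$. Returning to (A.1.4), we conclude that $\mathcal E(u,u+j)$ is negligible.

### A.1.4 The mean

Put $X:=\mathbf E\operatorname{tr}G-nmg$ and $Y:=\mathbf E\sum_u(\gamma_u-\gamma)$.

By (A.1.2), the trace of $G$ on one fibre is $\operatorname{tr}\Gamma-\mathbf 1^\top\Gamma^2\mathbf 1/\mathbf 1^\top\Gamma\mathbf 1$. Expand this about $\Gamma=\gamma I$. The quadratic and off-diagonal terms are negligible, so
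$$X-\frac{n-1}n\,Y\lesssim1 .$$

A similar expansion gives $\mathbf E\sum_u(\omega_u-\omega)+Y/((n-1)\gamma^2)\lesssim1$. Now take the trace in (A.1.6). Up to an exponentially small error, $\sum_jr_j^2=g^2(1+\zeta^2)/(1-\zeta^2)$, and therefore
$$X-\frac{n-1}{n^2}\,\frac{1+\zeta^2}{1-\zeta^2}\,Y\lesssim1 .$$

Subtracting the two estimates, we get $[(n-1)-(n+1)\zeta^2]\,Y\lesssim1$. The imaginary part of (4.3.1) shows that $(n-1)-(n+1)|\zeta|^2\ge n\eta|\zeta|\ge c\eta$. Hence $Y\lesssim1$ and $X\lesssim1$.

### A.1.5 The variance

Let $\mathcal A_v$ be the operator $\mathcal A$ for the sample without $v$, and put
$$d_v(z):=\frac{\det(z-\mathcal A_v)}{\det(z-\mathcal A)}.$$
We obtain $\mathcal A_v$ by restricting to vectors that vanish on fibre $v$, and then adding the adjacency matrix $\widehat B$ of the edges $(u-1,u+1)$, for $u$ in the fibre. Let $N$ be the set of their endpoints, and let $F$ be a fixed orthonormal basis of the zero sum vectors on the fibre. By Schur complements,
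$$d_v=\det\begin{bmatrix}I-\widehat BG_{NN}&-\widehat BG_{NF}\\G_{FN}&G_{FF}\end{bmatrix}.$$

Each entry of $G$ appearing here is a constant plus a small family. Within a layer, this was shown in Section A.1.3. Between layers, it follows from (A.1.2), Lemma A.1.2, and the estimate for $\mu_v$. By exchangeability, $\operatorname{var}d_v\lesssim1/m$. Cauchy's formula on a circle of radius $\eta/2$ then gives $\operatorname{var}d_v'\lesssim1/m$.

By interlacing, the eigenvalue counting functions of $\mathcal A$ and $\mathcal A_v$ differ by at most $3n$. Integration by parts gives $|\log|d_v||\le C\log(C/\eta)$, so $d_v$, $d_v'$ and $1/d_v$ are bounded. Comparing two independent copies, we obtain $\operatorname{var}(d_v'/d_v)\lesssim1/m$.

Now $\operatorname{tr}G=\operatorname{tr}(z-\mathcal A_v)^{-1}-d_v'/d_v$, and the first term does not depend on observation $v$. The Efron–Stein inequality gives
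$$\operatorname{var}(\operatorname{tr}G)\le\sum_v\operatorname{var}(d_v'/d_v)\lesssim1 .$$
Together with Section A.1.4, this proves Lemma 4.3.1. □

## A.2 Short cycles

**Expected counts.** A *pattern* is a sequence $(i_t,j_t)$, indexed by $t\in\mathbb Z/s\mathbb Z$, with $i_t\ne i_{t-1}$ and $j_t\ne0$. An *occurrence* of it is a tuple of distinct observations with $v_{t+1}=U_{i_t}^{j_t}v_t$. A cycle shorter than $m$ has $s\ge2$ corners, and gives $2s$ occurrences, one for each starting corner and orientation.

Let $y_t$ be coordinate $i_t$ of $v_t$. Write the same coordinate of $v_{t+1}$ as $y_t+\operatorname{sign}(j_t)\,h_t/m$, with $0<h_t<m$. The expected number of occurrences is
$$(1+o(1))\int\Pi_m\prod_tp(v_t),$$
where we integrate over $y$, $h$ and the unused coordinates. Here $\Pi_m$ is the conditional probability that arc $t$ contains exactly $|j_t|-1$ observations, for every $t$.

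A binomial tail bound for the longest arc gives $\Pi_m\le Ce^{-c\sum h_t}$. For almost every value of the variables, the arcs in one layer are eventually disjoint and contain no other corner. An observation falls in two given arcs of different layers with probability $o(1/m)$, because the pairwise densities lie in $L^2$. Hence
$$\Pi_m\longrightarrow\prod_t\frac{e^{-h_t}h_t^{|j_t|-1}}{(|j_t|-1)!},$$
and this limit integrates to one over $h$.

Fix $h$. By continuity of translation in $L^1$, the product $\prod_tp(v_t)$ converges in measure to its value at $h=0$. Its integral is the trace of a product of the Hilbert–Schmidt operators $T_{i_{t-1}i_t}$, interlaced with translations. This trace is uniformly bounded, and converges to
$$\vartheta:=\operatorname{tr}\prod_tT_{i_{t-1}i_t}.$$
By Scheffé's lemma, the product converges in $L^1$. Dominated convergence in $h$ now shows that the expected number of occurrences tends to $\vartheta$. The same argument applies to several patterns with all corners distinct, and gives the product of their traces.

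**Neighbourhoods.** Take an abstract cycle with the given pattern. Attach trees so that every vertex within distance $2r+1$ of it has one incoming and one outgoing edge of each colour. Call this finite graph $\mathcal B$. We count its injective embeddings in the rank graph that avoid the seams.

Each colour splits $\mathcal B$ into paths, some of them single vertices. As variables, take the starting coordinate of each path, and the edge lengths $h_e/m$. Since $\mathcal B$ has as many edges as vertices, the powers of $m$ cancel. For almost every value of the variables, the arcs eventually avoid the origin and the other embedded vertices. The remaining observations avoid the arcs with probability at least $(1-\sum h_e/m)_+^m$.

By Fatou's lemma, the lower limit of the expected count is at least $\int\prod_{v\in\mathcal B}p(v)$, where each coordinate of a vertex is set to the starting coordinate of its path. Integrate out the leaves one at a time, and then the cycle vertices that are not corners. Each contributes one, because the marginals are uniform. What remains is $\vartheta$.

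An occurrence extends to at most one embedding. The expected number of occurrences that do not extend therefore tends to zero. A ball of radius $r$ that contains a cycle contains one of length at most $2r+1$. With probability tending to one, such a ball thus contains no second cycle and no seam.

**Two seams.** A short path joining two seams has $s\ge1$ distinct corners, counting changes of colour at its ends. By the tail bound above, the expected number of such paths of a given type is at most
$$C\,\big\langle\chi_m,\ T_{i_0i_1}\Phi_mT_{i_1i_2}\cdots\Phi_mT_{i_{s-1}i_s}\chi_m\big\rangle .$$
Here $\Phi_m$ is convolution with $me^{-cm|x|}$, and $\chi_m(x)=\sqrt m\,e^{-cm|x|}$. The $\Phi_m$ are uniformly bounded, the $\chi_m$ tend weakly to zero, and $T_{i_{s-1}i_s}$ is compact. The bound therefore tends to zero.

**Poisson convergence.** Each observation is a corner of boundedly many occurrences of bounded length. Their total number $N$ thus satisfies $N^k\le C_k(1+N_k)$, where $N_k$ counts $k$-tuples with disjoint corners. Hence all moments of $N$ are bounded.

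With probability tending to one, every occurrence traces a cycle, and distinct short cycles are disjoint. The joint factorial moments of the cycle counts therefore converge to those of independent Poisson variables. For given $\ell$ and $s$, there are $2^s\binom{\ell-1}{s-1}$ choices of $(j_t)$, and the sum of $\vartheta$ over colour sequences is $\operatorname{tr}T^s$. Dividing by $2s$ gives the mean $\lambda_{\ell,s}$. This proves Lemma 4.3.2. □

## A.3 The trace formula

We claim that, for large $|z|$,
$$G\big((v,i),(v',k)\big)=g\sum_{\pi:v\to v'}\zeta^{\ell(\pi)}\beta^{c(\pi)}.\tag{A.3.1}$$
The sum is over non-backtracking walks. The exponent $c(\pi)$ counts the changes in the sequence formed by $i$, the colours of $\pi$, and $k$.

It suffices to check this on the covering tree, where the sum has one term. The right side sums to zero on each fibre, since $1+(n-1)\beta=0$. We must also check that applying $z-A$, and subtracting the unit vector at $(v,i)$, gives a vector constant on fibres. At the root and elsewhere, respectively, this requires
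$$g(z-2\zeta)-1=g\beta(z-2\zeta),\qquad z-\zeta-1/\zeta=\beta(z-2\zeta).$$
Both follow from (4.3.1). This proves (A.3.1), and also the statements about the tree.

For a non-empty closed walk, set $k=i$ and sum over $i$. The end factors sum to $n/(n-1)$ if the first and last colours agree, and to $\beta n/(n-1)$ otherwise. Hence
$$\operatorname{tr}G-nmg=\frac{ng}{n-1}\sum_\pi\zeta^{\ell(\pi)}\beta^{s(\pi)},$$
where the sum is over all non-empty, non-backtracking closed walks.

Each such walk is, uniquely, a cyclically non-backtracking walk with a possibly empty tail attached at its root and traversed twice. Consider the tail edge next to the root. If the root is not a corner, the choices for this edge have total weight $2(n-1)\beta^2\zeta^2$. If it is a corner, they have total weight $(2+2(n-2)\beta)\zeta^2$. Both equal $2\zeta^2/(n-1)$.

Each further tail edge has total weight $(1+2(n-1)\beta^2)\zeta^2=\frac{n+1}{n-1}\zeta^2$. Summing over tails, the prefactor becomes
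$$\frac{ng}{n-1}\Big[1+\frac{2\zeta^2}{(n-1)-(n+1)\zeta^2}\Big]=\frac{n\zeta}{(n-1)-(n+1)\zeta^2}=-\frac{\zeta'}\zeta .$$
This proves Lemma 4.3.3. □

# Bibliography

[1] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, and C. Male. Freeness over the diagonal for large random matrices. *Annals of Probability*, 49, 2021.

[2] F. Bach and M. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

[3] H. Bass. The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics*, 3, 1992.

[4] C.-F. Chen, J. Garza-Vargas, J. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

[5] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette. Functional limit theorems for random regular graphs. *Probability Theory and Related Fields*, 156, 2013.

[6] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36, 1965.

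[7] J. Enright, K. Meeks, W. Pettersson, and J. Sylvester. Tangled paths: a random graph model from Mallows permutations. arXiv:2108.04786, 2021.

[8] R. Froese, D. Hasler, and W. Spitzer. Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem. *Communications in Mathematical Physics*, 269, 2007.

[9] K. Fukumizu, F. Bach, and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research*, 8, 2007.

[10] K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. Kernel measures of conditional dependence. In *NIPS*, volume 20, 2008.

[11] C. Greenhill, M. Isaev, and G. Liang. Spanning trees in random regular uniform hypergraphs. *Combinatorics, Probability and Computing*, 31, 2022.

[12] C. Greenhill, M. Kwan, and D. Wind. On the number of spanning trees in random regular graphs. *Electronic Journal of Combinatorics*, 21, 2014.

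[13] A. Gretton, R. Herbrich, and A. Smola. The kernel mutual information. Technical report, 2003.

[14] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162, 2005.

[15] D. Korssjoen, B. Li, S. Steinerberger, R. Tripathi, and R. Zhang. Finding structure in sequences of real numbers via graph theory: a problem list. arXiv:2012.04625, 2020.

[16] S. Leurgans, R. Moyeed, and B. Silverman. Canonical correlation analysis when the data are curves. *Journal of the Royal Statistical Society, Series B*, 55, 1993.

[17] R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing*, 14, 2005.

[18] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47, 2018.

[19] B. McKay. Spanning trees in regular graphs. *European Journal of Combinatorics*, 4, 1983.

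[20] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings of COLT*, 2019.

[21] H. Schultz. Non-commutative polynomials of independent Gaussian random matrices: the real and symplectic cases. *Probability Theory and Related Fields*, 131, 2005.

[22] S. Steinerberger. Using expander graphs to test whether samples are i.i.d. arXiv:2008.01153, 2020.

[23] Y. Sun, F. Gomez, and J. Schmidhuber. On the size of the online kernel sparsification dictionary. arXiv:1206.4623, 2012.

[24] H. R. van der Vaart. A note on Wilks' internal scatter. *Annals of Mathematical Statistics*, 36, 1965.

[25] Strong convergence of the degree regular block model by the polynomial method. arXiv:2612.17118, 2026.
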